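\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ot}{\overline{\theta}}
\newcommand{\os}{\overline{s}}
\newcommand{\om}{\overline{\mu}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}}

\begin{document}

\title[Short proofs of the Deb--Roesler bundling theorems]{Multi-Dimensional Screening with an Exchangeable Prior: Short Proofs of the Deb--Roesler Bundling Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A buyer of several goods learns about a bounded type vector that has an exchangeable prior. His value for each bundle is proportional to the sum of its coordinates, and the grand bundle is worth the most. Deb and Roesler showed that some buyer-optimal outcome has a perfectly correlated signal, pure bundling and efficient trade. We give a short, self-contained proof that does not require the prior to have a density. We take a signal that minimizes the revenue from pure bundling, pool its low realizations as Kartik and Zhong do for one good, and shuffle the goods. Pareto distributions, mean-preserving spreads and multi-dimensional screening results are not needed. When the value of the grand bundle has no atoms, we also give a short proof of Deb and Roesler's theorem that a random bundle price is an optimal informationally robust mechanism.
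\end{abstract}

\maketitle

\section{Introduction}

Why is a single price for the grand bundle optimal when the buyer's information is designed in his favor? \citet{DR21} prove that it is when the prior is exchangeable, bundle values are proportional to sums of coordinates of the type, and no bundle is worth more than the grand bundle. Their main theorem states that, in some buyer-optimal outcome, the signal is perfectly correlated across goods, the seller uses pure bundling, and the buyer always buys. In this paper, we give a simpler proof of that theorem.

The original proof finds the distribution of the buyer's estimate. It first describes the feasible distributions using the theorem, due to Blackwell and Strassen, that every mean-preserving contraction is generated by a signal. It then replaces an arbitrary distribution by a truncated Pareto distribution, which involves a stochastic dominance comparison, the choice of a truncation point and the verification of a family of integral inequalities. It invokes a theorem of \citet{HH21} to show that pure bundling is a best response, and finally selects the lowest feasible Pareto distribution.

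None of this is needed. Let $\pi^*$ be the lowest level to which a signal can hold a seller who is \emph{restricted to pure bundling}. An unrestricted seller earns at least $\pi^*$, so the buyer never gets more than the total surplus less $\pi^*$. To give him that much, start from a signal that attains $\pi^*$. Tell him only his estimate of the grand bundle value, and merge the estimates below $\pi^*$ with just enough higher ones to bring their average to $\pi^*$. Now he always buys at the price $\pi^*$, and demand at higher prices has not risen. After a random relabeling of the goods, he has the same estimate for each of them. The seller is then in effect selling one good, and cannot improve on a posted price.

Section~\ref{sec:proof} carries out this argument in full. Beyond elementary probability, it uses only two textbook facts: the probability measures on a compact metric space form a weakly compact set, and the portmanteau theorem. The same tools yield the other two theorems of \citet{DR21}. These are the comparative static for additive iid values and, when the grand bundle value has no atoms, the robust optimality of a random bundle price.

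The simplification has a cost. The original proofs exhibit a truncated Pareto signal and a log-uniform price. These formulas are not part of the theorems, and our proofs, which obtain both objects from compactness, do not produce them.

\subsection*{Related Literature}

The theorems below are due to \citet{DR21}, as is the insight that a buyer who learns only about the sum of exchangeable values has perfectly correlated estimates. Our numbering and comparisons refer to that version. The journal version \citep{DR24} adds robustness results for asymmetric priors; we have not compared its proofs with ours. \citet{CZ} extend the robustness theorem to a wider class of priors and to partial bundling.

For a single good, the Pareto construction comes from \citet{RS17} and the robust random price from \citet{Du18}. The closest antecedent of our method is Theorem 2 of \citet{KZ26}. They study one good sold at a posted price, with interdependent values, and recover the Roesler--Szentes payoffs by garbling a signal that is worst for the seller. The plan of Steps 1 and 2 in Section~\ref{sec:proof}, including the pooling of estimates at the intended price, should be credited to them. \citet{Lib26} also begins by minimizing the seller's best profit, in a single-good model with belief disagreement. Lemma~\ref{lem:price} is the posted-price argument of \citet{My81} and \citet{RZ83}.

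Our contribution is to show that these single-good ideas prove the multi-good theorem once they are applied to the \emph{bundling revenue} of vector-valued signals. A random permutation then does the work of Lemma 1 of \citet{DR21}, and the set of feasible signals never has to be characterized. For the robustness theorem, Deb and Roesler point out that adversarial tie-breaking stands in the way of a direct minimax argument. We remove this obstacle with a small perturbation of the signal.

\section{The Model}\label{sec:model}

A seller with zero costs offers the goods $N=\{1,\dots,n\}$, $n\ge1$, to one buyer. Both are risk neutral and utility is quasilinear. For $z\in\mathbb{R}^n$ we write $\overline z=z_1+\dots+z_n$, and we set $e=(1/n,\dots,1/n)$.

\head{Type Space} The buyer's type $\theta$ lies in $\Theta=[\theta_\ell,\theta_h]^n$, where $0\le\theta_\ell<\theta_h$. Its distribution $F$ is \emph{exchangeable}, that is, invariant under permutations of the coordinates.

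\head{Value Function} A bundle $b\subseteq N$ is worth $u(\theta,b)=\kappa_b\sum_{i\in b}\theta_i$, where $\kappa_b\ge0$ and $\kappa_N=1$. We impose \emph{weak free disposal}: $u(\theta,b)\le u(\theta,N)=\ot$ for all $b$ and all $\theta\in\Theta$. The maximal total surplus is $\om=\E[\ot]$.

\head{Signals} A \emph{signal} is a pair $(s,\theta)$ of $\Theta$-valued random vectors with $\theta\sim F$ and $\E[\theta\mid s]=s$. The second condition is equivalent to
\begin{equation}\label{eq:unbiased}
\E[(\theta-s)\varphi(s)]=0\quad\text{for every continuous }\varphi:\Theta\to\mathbb{R}.
\end{equation}
Only the buyer sees $s$. We also call the distribution $G$ of $s$ a signal, and write $\mG$ for the set of these distributions. Any observation $z$ defines the signal $s=\E[\theta\mid z]$.

\head{Mechanism} A \emph{mechanism} $\mM=(M,q,t)$ assigns to each message $m\in M$ a lottery $q(m)$ over bundles and a payment $t(m)$. This message gives a buyer with estimate $s$ the utility $\E_{q(m)}[u(s,b)]-t(m)$. A \emph{best response} is a strategy $\sigma:\Theta\to\Delta(M)$ that maximizes this utility at every $s$. We admit only mechanisms that have a best response and whose maximized utility $U(s,\mM)$ is nonnegative for all $s\in\Theta$. The seller's profit is $\Pi(G,\mM,\sigma)=\E_G\E_{\sigma(s)}[t(m)]$.

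\head{Pure Bundling} Under \emph{pure bundling} at price $p$, denoted $\mM^{PB}_p$, the buyer reports $m\in[n\theta_\ell,n\theta_h]$. He receives $N$ and pays $p$ if $m\ge p$, and otherwise receives and pays nothing. Reporting $\os$ is a best response.

\subsection{Discussion of the model}

This is the model of \citet{DR21} without their assumption that $F$ has a positive density. Theorems~\ref{thm:buyer} and~\ref{thm:cs} need no substitute for it. Theorem~\ref{thm:robust} needs only its consequence that $\ot$ has no atoms.

\section{The buyer-optimal outcome}\label{sec:buyer}

We first define the terms that appear in the main theorem.

\head{Outcome} A mechanism $\mM$ is \emph{optimal} for $G$ if, together with one of its best responses, it maximizes $\Pi(G,\cdot,\cdot)$ over all mechanisms and their best responses. The pair $(G,\mM)$ is then an \emph{outcome}, and the buyer is understood to play such a best response.

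\head{Buyer-Optimal Outcome} An outcome is \emph{buyer-optimal} if no outcome has a higher consumer surplus $\E_G[U(s,\mM)]$.

\head{Perfectly Correlated Signal} A signal is \emph{perfectly correlated} if $s_1=\dots=s_n$, or equivalently $s=\os e$, almost surely.

\head{Bundling Revenue} Define
\[
R(G)=\sup_{p\ge0}\,p\Pr(\os\ge p)=\sup_{p\ge0}\,p\Pr(\os>p)
\qquad\text{and}\qquad
\pi^*=\inf_{G\in\mG}R(G).
\]
The two suprema agree because any positive price can be approached from below. By Markov's inequality, $\pi^*\le R(G)\le\E[\os]=\om$.

\begin{theorem}[Deb and Roesler]\label{thm:buyer}
In the model of Section~\ref{sec:model}, some buyer-optimal outcome $(G^*,\mM^*)$ satisfies all of the following.
\begin{enumerate}
\item \emph{Mechanism:} $\mM^*$ is pure bundling, at the price $\pi^*$.
\item \emph{Signal:} $G^*$ is perfectly correlated.
\item \emph{Efficiency:} The grand bundle is sold with probability one.
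\end{enumerate}
\end{theorem}

The proof also shows that what is best for the buyer is worst for the seller. The details are in Appendix~\ref{app}.

\begin{corollary}\label{cor}
Profit is at least $\pi^*$ in every outcome. In every buyer-optimal outcome, profit is $\pi^*$ and total surplus is $\om$; if $F$ has a density, the grand bundle is moreover sold with probability one.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:buyer}}\label{sec:proof}

We start with the classical posted-price bound, which applies as soon as the estimates lie on the diagonal.

\begin{lemma}\label{lem:price}
If $G$ is perfectly correlated, then $\Pi(G,\mM,\sigma)\le R(G)$ for every mechanism $\mM$ and best response $\sigma$.
\end{lemma}

\begin{proof}
For $x\in[n\theta_\ell,n\theta_h]$, a buyer with estimate $xe$ values $b$ at $x\cdot\kappa_b|b|/n$, and $\kappa_b|b|/n\in[0,1]$ by weak free disposal. Let $a(x)$ be the expectation of this coefficient when he follows $\sigma$, let $\tau(x)$ be his expected payment, and let $V(x)=xa(x)-\tau(x)\ge0$. Since $x'e$ can imitate $xe$, we have $V(x')\ge V(x)+(x'-x)a(x)$ for all $x,x'$. Hence $a$ is nondecreasing and $V(x)=V(n\theta_\ell)+\int_{n\theta_\ell}^xa(z)\td z$.

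Put $a=0$ on $[0,n\theta_\ell)$, and let $p_w=\sup\{z\in[0,n\theta_h]:a(z)\le w\}$, with $\sup\emptyset=0$. As $a(z)\le w<a(x)$ forces $z\le p_w\le x$,
\[
\tau(x)\le\int_0^x\big(a(x)-a(z)\big)\td z
=\int_0^1\!\!\int_0^x\one\{a(z)\le w<a(x)\}\td z\td w
\le\int_0^1p_w\one\{x\ge p_w\}\td w .
\]
Taking expectations gives $\E[\tau(\os)]\le\int_0^1p_w\Pr(\os\ge p_w)\td w\le R(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:buyer}]
Three steps build the signal, and a fourth checks that it is optimal.

\step{1} \emph{Some signal $(s,\theta)$ has bundling revenue $\pi^*$.}

Take signals $(s^k,\theta^k)$ whose bundling revenues tend to $\pi^*$. Since $\Theta\times\Theta$ is compact, we may assume that they converge in distribution to a pair $(s,\theta)$. Both $\theta^k\sim F$ and \eqref{eq:unbiased} pass to the limit, so $(s,\theta)$ is a signal. The set $\{\os>p\}$ is open, so the portmanteau theorem gives $p\Pr(\os>p)\le\liminf_kp\Pr(\os^k>p)\le\pi^*$ for all $p\ge0$.

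\step{2} \emph{There is a random variable $y\ge\pi^*$ with $\E[\ot\mid y]=y$ and $p\Pr(y\ge p)\le\pi^*$ for all $p\ge0$.}

Because $\E[\os]\ge\pi^*$, there is a $\lambda\in[0,1]$ such that
\[
\lambda\,\E[(\os-\pi^*)^+]=\E[(\pi^*-\os)^+].
\]
Toss an independent coin that shows heads with probability $\lambda$, and set
\[
y=\begin{cases}\pi^*&\text{if $\os\le\pi^*$ or the coin shows heads,}\\ \os&\text{otherwise.}\end{cases}
\]
The choice of $\lambda$ says that $\E[(\os-\pi^*)\one\{y=\pi^*\}]=0$, and $\os=y$ whenever $y>\pi^*$. Thus $\E[\os\mid y]=y$. Since $y$ depends only on $s$ and the coin, $\E[\ot\mid y]=\E[\os\mid y]=y$. The revenue bound is trivial for $p\le\pi^*$. For $p>\pi^*$, it holds because $y\ge p$ implies $\os\ge p$.

\step{3} \emph{The distribution $G^*$ of $ye$ is a signal.}

Let $\theta'$ be $\theta$ with its coordinates reordered by a uniformly random permutation, independent of $(\theta,y)$. By exchangeability, $\theta'\sim F$. Averaging over permutations gives $\E[\theta'\mid\theta,y]=\ot e$, and so $\E[\theta'\mid y]=ye$. Hence $(ye,\theta')$ is a signal.

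\step{4} \emph{$(G^*,\mM^{PB}_{\pi^*})$ is a buyer-optimal outcome with properties (1)--(3).}

The signal $G^*$ is perfectly correlated and $R(G^*)\le\pi^*$, so by Lemma~\ref{lem:price} no mechanism earns more than $\pi^*$. Since $y\ge\pi^*$, pure bundling at the price $\pi^*$ sells with probability one. It is therefore optimal, and it leaves the buyer $\om-\pi^*$.

In any outcome $(G,\mM)$, the seller could have used pure bundling, so her profit is at least $R(G)\ge\pi^*$. Total surplus is at most $\E[\os]=\om$ by weak free disposal. The buyer thus gets at most $\om-\pi^*$.
\end{proof}

\subsection{Comparative statics}

The identity $\pi^*=\min_GR(G)$ can also replace the Pareto distribution when the number of goods varies. Let $CS_n$ be the consumer surplus per good in a buyer-optimal outcome with $n$ goods. The next result is proved in Appendix~\ref{app}.

\begin{theorem}[Deb and Roesler]\label{thm:cs}
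If values are additive ($\kappa_b=1$ for all $b$) and the $\theta_i$ are iid with a distribution that does not depend on $n$, then $CS_n$ is nonincreasing in $n$ and tends to zero.
\end{theorem}

\section{The optimal informationally robust mechanism}\label{sec:robust}

Now let the seller move first, after which nature selects both the signal and the buyer's best response.

\head{Revenue Guarantee} A mechanism $\mM$ \emph{guarantees} $\pi$ if $\Pi(G,\mM,\sigma)\ge\pi$ for every $G\in\mG$ and every best response $\sigma$. It is an \emph{optimal informationally robust mechanism} if no mechanism guarantees more than it does.

\head{Random Pure Bundling} Let $P$ be a distribution of prices on $K=[0,n\theta_h]$. In the \emph{random pure bundling mechanism} $\mM_P$, the buyer reports $m\in[n\theta_\ell,n\theta_h]$ and pays $\int_{[0,m]}p\td P(p)$. He receives $N$ with probability $P([0,m])$, and nothing otherwise. His utility $\int_{[0,m]}(\os-p)\td P(p)$ is maximal and nonnegative at $m=\os$.

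\begin{theorem}[Deb and Roesler]\label{thm:robust}
In the model of Section~\ref{sec:model}, suppose that $\ot$ has no atoms, as is the case when $F$ has a density. Then some random pure bundling mechanism guarantees $\pi^*$ and is an optimal informationally robust mechanism.
\end{theorem}

\begin{proof}
No mechanism earns more than $\pi^*$ against $G^*$, so it suffices to guarantee $\pi^*$. Write $r_G(p)=p\Pr(\os\ge p)$ for the revenue curve of $G$. It is affine in $G$, and it is bounded, left-continuous and upper semicontinuous in $p\in K$.

\step{1} \emph{There is a distribution $P$ on $K$ with $\int r_G\td P\ge\pi^*$ for all $G\in\mG$.}\footnote{This step is an instance of the Kneser--Fan minimax theorem \citep[see][]{Sion58}. We prove it directly by a standard least-squares argument.}

If $\pi^*=0$, any $P$ will do. Otherwise fix $c\in(0,\pi^*)$ and let
\[
J(G)=\int_K\big[(r_G(p)-c)^+\big]^2\td p .
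\]
The set $\mG$ is convex by \eqref{eq:unbiased}, and weakly compact by the argument in Step 1 of Section~\ref{sec:proof}. Weak convergence of signals implies convergence of their revenue curves at all but countably many prices. So $J$ is continuous and has a minimizer $H$. Put $w=(r_H-c)^+$. Since $R(H)>c$ and $r_H$ is left-continuous, $\int_Kw\td p>0$.

For any $G\in\mG$, the right derivative of $J((1-\delta)H+\delta G)$ at $\delta=0$ equals $2\int_Kw\,(r_G-r_H)\td p$ and is nonnegative. Hence
\[
\int_Kw\,r_G\td p\ \ge\ \int_Kw\,r_H\td p\ \ge\ c\int_Kw\td p .
\]
The distribution $P_c$ with density proportional to $w$ therefore satisfies $\int r_G\td P_c\ge c$ for all $G$. Let $c\uparrow\pi^*$ along a sequence on which $P_c$ converges weakly, say to $P$. By upper semicontinuity and the portmanteau theorem, $\int r_G\td P\ge\limsup\int r_G\td P_c\ge\pi^*$.

\step{2} \emph{For every signal $s$ and every $\varepsilon\in(0,1)$, there is a signal $s'$ such that}
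\[
\Pr(\os'\ge p)\le\Pr(\os>p)+\varepsilon\quad\text{for all }p .
\]

The idea is to give the buyer good news on rare occasions, so that silence lowers his estimate. Let $A$ be the event that $\ot>\os$ and that an independent coin, whose probability of heads is $\varepsilon$, shows heads. Put $s'=\E[\theta\mid s,\one_A]$. Since $\E[\ot-\os\mid s]=0$, on the complement $A^c$ we have
\[
\os'=\os-\frac{\varepsilon\,d(s)}{\Pr(A^c\mid s)},
\qquad\text{where}\quad
d(s)=\E\big[(\ot-\os)^+\,\big|\,s\big]=\tfrac12\,\E\big[\,|\ot-\os|\,\big|\,s\big].
\]
So, almost surely on $A^c$, either $\os'<\os$ or $\os'=\os=\ot$. Up to a null set, the event $\{\os'\ge p\}$ is thus contained in $\{\os>p\}\cup A\cup\{\ot=p\}$. The claim follows because $\Pr(A)\le\varepsilon$ and $\Pr(\ot=p)=0$.

\step{3} \emph{The mechanism $\mM_P$ guarantees $\pi^*$.}

A report $m<\os$ is optimal only if $P$ puts no mass on $(m,\os)$. Every optimal report therefore pays at least $\int_{[0,\os)}p\td P(p)$. Given a signal $G$ and a best response $\sigma$, let $G'$ be the signal from Step 2. Then
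\[
\Pi(G,\mM_P,\sigma)\ \ge\ \int p\Pr(\os>p)\td P(p)\ \ge\ \int r_{G'}\td P-\varepsilon n\theta_h\ \ge\ \pi^*-\varepsilon n\theta_h .
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

The Pareto shape reappears here as a consequence. Since $r_{G^*}\le\pi^*$ and $\int r_{G^*}\td P\ge\pi^*$, the signal $G^*$ satisfies $p\Pr(\os\ge p)=\pi^*$ at $P$-almost every price $p$.

\section{Concluding remarks}

The proof of Theorem~\ref{thm:buyer} separates the roles of the assumptions. Compactness supplies a signal that is worst for pure bundling, and pooling makes trade efficient. Weak free disposal bounds both total surplus and the seller's revenue on the diagonal.

Exchangeability enters only in Step 3, where a uniformly random cyclic shift of the goods would work equally well. Theorems~\ref{thm:buyer} and~\ref{thm:robust} therefore remain true if $F$ is merely invariant under cyclic shifts. For an arbitrary prior, shuffling changes the distribution of the type, and we make no claim about that case.

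\appendix

\section{Remaining proofs}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Step 4 of Section~\ref{sec:proof}, every outcome has profit at least $\pi^*$ and total surplus at most $\om$. A buyer-optimal outcome has consumer surplus $\om-\pi^*$, so both bounds bind. In particular, the allocated bundle $b$ satisfies $u(s,b)=\os$ almost surely.

For each $b\ne N$, the function $\ot-u(\theta,b)$ is linear, nonzero and nonnegative on $\Theta$. If $F$ has a density, it is positive almost surely, and so is its conditional expectation $\os-u(s,b)$. The allocated bundle is then $N$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Let $\mu$ and $v$ be the mean and variance of $\theta_1$, and write $\pi_n^*$ for $\pi^*$ with $n$ goods. By Theorem~\ref{thm:buyer}, $CS_n=\mu-\pi_n^*/n\in[0,\mu]$, so we may assume that $\mu>0$.

For monotonicity, we follow the informal explanation in \citet{DR21}. Take the signal $G^*$ for $n+1$ goods and delete the last coordinates of $s$ and $\theta$. The remaining coordinates of $s$ determine $s$, so the result is a signal for $n$ goods. The deletion multiplies $\os$ by $n/(n+1)$, which gives $\pi_n^*/n\le\pi_{n+1}^*/(n+1)$.

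For the limit, every signal has $\operatorname{Var}(\os)\le\operatorname{Var}(\ot)=nv$. For $\varepsilon\in(0,\mu)$, Chebyshev's inequality at the price $n(\mu-\varepsilon)$ gives $\pi_n^*/n\ge(\mu-\varepsilon)\big(1-v/(n\varepsilon^2)\big)$. Hence $\limsup_nCS_n\le\varepsilon$ for every such $\varepsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Che and Zhong(2022)]{CZ}
Che, Y.-K., and W. Zhong (2022): ``Robustly Optimal Mechanisms for Selling Multiple Goods,'' arXiv:2105.02828, version of August 2022.

\bibitem[Deb and Roesler(2021)]{DR21}
Deb, R., and A.-K. Roesler (2021): ``Multi-Dimensional Screening: Buyer-Optimal Learning and Informational Robustness,'' arXiv:2105.12304.

\bibitem[Deb and Roesler(2024)]{DR24}
Deb, R., and A.-K. Roesler (2024): ``Multi-Dimensional Screening: Buyer-Optimal Learning and Informational Robustness,'' \emph{Review of Economic Studies}, 91, 2744--2770.

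\bibitem[Du(2018)]{Du18}
Du, S. (2018): ``Robust Mechanisms under Common Valuation,'' \emph{Econometrica}, 86, 1569--1588.

\bibitem[Haghpanah and Hartline(2021)]{HH21}
Haghpanah, N., and J. Hartline (2021): ``When Is Pure Bundling Optimal?'' \emph{Review of Economic Studies}, 88, 1127--1156.

\bibitem[Kartik and Zhong(2026)]{KZ26}
Kartik, N., and W. Zhong (2026): ``Lemonade from Lemons: Information Design and Adverse Selection,'' \emph{Theoretical Economics}, 21, 281--324; arXiv:2305.02994.

\bibitem[Libgober(2026)]{Lib26}
Libgober, J. (2026): ``Disagreeing About What the Buyer Might Learn,'' arXiv:2609.33057.

\bibitem[Myerson(1981)]{My81}
Myerson, R. B. (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.

\bibitem[Riley and Zeckhauser(1983)]{RZ83}
Riley, J., and R. Zeckhauser (1983): ``Optimal Selling Strategies: When to Haggle, When to Hold Firm,'' \emph{Quarterly Journal of Economics}, 98, 267--289.

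\bibitem[Roesler and Szentes(2017)]{RS17}
Roesler, A.-K., and B. Szentes (2017): ``Buyer-Optimal Learning and Monopoly Pricing,'' \emph{American Economic Review}, 107, 2072--2080.

\bibitem[Sion(1958)]{Sion58}
Sion, M. (1958): ``On General Minimax Theorems,'' \emph{Pacific Journal of Mathematics}, 8, 171--176.

\end{thebibliography}

\end{document}
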